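\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\orl}{\mathsf{orl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Duals of Submodular Norms with Applications to\\ Online Load Balancing and Bilinear Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
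\maketitle

\begin{abstract}
The dual of a submodular norm can be far from submodular. We determine when this happens: a monotone norm and its dual are both within a constant factor of submodular norms if and only if the norm is within a constant factor of a weighted Orlicz norm. This follows from a sandwich theorem. Whenever a submodular norm lies below the dual of a submodular norm, a weighted Orlicz norm lies between them up to a factor of $2$, and this factor is optimal. We also show that the dual of every submodular norm is $(1+\eps)$-approximated by a $p$-supermodular norm with $p=O(\eps^{-1}\log\kappa)$, where $\kappa$ is the dimension of the largest copy of $\ell_\infty$ that the dual contains. As applications, we prove that the optimal competitive ratio of online load balancing is $\Theta(\log\kappa)$ for each such norm, and we give a $(2+\eps)$-approximation for maximizing an inner product over two polymatroids. The constant $2$ cannot be improved unless $\mathsf{P}=\mathsf{NP}$.
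\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}

\clearpage

\section{Introduction}

Norm objectives interpolate between minimizing a total cost and minimizing a maximum cost, and much recent work looks for properties of a norm that make it tractable. Two such properties concern marginal values. Patton, Russo, and Singla \cite{PRS23} introduced \emph{submodular norms}, whose marginals in one coordinate decrease as the other coordinates grow, and applied them to online facility location and stochastic probing. Kesselheim, Molinaro, and Singla \cite{KMS24} introduced \emph{$p$-supermodular norms}, whose $p$th powers have increasing marginals, and applied them to online load balancing, covering, and packing.

Norms come in dual pairs, and submodularity behaves unevenly under duality. The $\ell_p$ norms are submodular, and so are their duals. On the other hand, split the coordinates into $\sqrt n$ equal blocks. The sum of the block maxima is a submodular norm. Its dual is the largest block sum, which is the very example used in \cite{PRS23} to show that a monotone norm can be $\Omega(\sqrt n)$ away from every submodular norm. This suggests a question that, to our knowledge, has not been asked:

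\begin{quote}
\emph{Which submodular norms have submodular duals, and what does the dual of a submodular norm look like in general?}
\end{quote}

We answer both parts. Up to constant factors, the norms that are submodular on both sides are exactly the weighted Orlicz norms. So two lattice inequalities force the unit ball to be described by a single constraint $\sum_i\varphi_i(x_i)\le1$, with a loss that does not depend on the dimension. In general, the dual of a submodular norm is approximately $p$-supermodular, and we find the best $p$ for each such norm up to a constant factor. Duality therefore connects the frameworks of \cite{PRS23} and \cite{KMS24}.

\subsection{Norms and Duality}\label{sec:defs}

All vectors lie in $\R^n_+$, with $n\ge2$, and all norms are monotone. The unit ball of a norm $N$ is $B_N:=\{x\ge0: N(x)\le1\}$. Its dual is $N^*(y):=\max_{x\in B_N}\ip xy$, and $N^{**}=N$. We say that $N'$ \emph{$\alpha$-approximates} $N$ if $N\le N'\le\alpha N$. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, $\ones_S$ for the indicator vector of $S$, and $x(S):=\sum_{i\in S}x_i$.

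\begin{definition}[Submodular and Co-submodular Norms]
A function $F$ is \emph{submodular} if $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$ for all $x,y$. A norm is \emph{co-submodular} if its dual is submodular.
\end{definition}

The main example of a co-submodular norm is the \emph{gauge of a polymatroid}, $M(x)=\max_{S\ne\emptyset}x(S)/f(S)$, where $f$ is a monotone submodular set function. It measures congestion when every set $S$ of machines has a joint capacity $f(S)$. Makespan and the largest block sum are special cases.

\begin{definition}[Weighted Orlicz Norm]
A \emph{Young function} is a convex lower semicontinuous function $\varphi:\R_+\to[0,\infty]$ with $\varphi(0)=0$ that is neither identically $0$ nor identically $\infty$ on $(0,\infty)$. Given Young functions $\varphi_1,\dots,\varphi_n$, let $\Phi(x):=\sum_i\varphi_i(x_i)$. The \emph{weighted Orlicz} (or Musielak--Orlicz) norm $\|\cdot\|_\Phi$ is the norm with unit ball $\{x:\Phi(x)\le1\}$.
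\end{definition}

\paragraph*{A Sandwich Theorem} Our main structural result places an Orlicz norm between the two classes.

\begin{theorem}\label{thm:sandwich}
Let $N$ be a submodular norm and $M$ a co-submodular norm with $N\le M$. Then there is a weighted Orlicz norm with
\[
\tfrac12N\le\|\cdot\|_\Phi\le M .
\]
The constant $\frac12$ is optimal, even when $N$ is a Lov\'asz extension and $M$ is the gauge of a polymatroid.
\end{theorem}

For a norm $X$, let $\sub(X)$ be the infimum of all $\alpha$ such that some submodular norm $\alpha$-approximates $X$. Define $\orl(X)$ in the same way using weighted Orlicz norms. The next corollary answers the first part of our question.

\begin{corollary}\label{cor:char}
Every monotone norm $X$ satisfies
\[
\max\big\{\tfrac12\sub(X),\ \sub(X^*)\big\}\ \le\ \orl(X)\ \le\ 2\,\sub(X)\,\sub(X^*).
\]
If $X$ is symmetric, the upper bound holds with all $\varphi_i$ equal.
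\end{corollary}

The product in the upper bound is necessary (Lemma~\ref{lem:product}). For a submodular norm $N$, the corollary says that the distance of $N^*$ from the submodular norms equals the distance of $N$ from the weighted Orlicz norms, up to a factor of $2$.

\paragraph*{Duals Are Supermodular} The second part of our question needs two more definitions.

\begin{definition}[$p$-Supermodular Norm \cite{KMS24}]
For $p\ge1$, a norm $M$ is \emph{$p$-supermodular} if $M(u+v+w)^p-M(u+v)^p\ge M(u+w)^p-M(u)^p$ for all $u,v,w\in\R^n_+$.
\end{definition}

\begin{definition}[Parameter $\kappa$]
For a norm $M$, let $\kappa=\kappa(M)$ be the largest $k$ for which there are disjointly supported vectors $u_1,\dots,u_k$ with $M(u_j)=1$ for all $j$ and $M(u_1+\dots+u_k)\le2$.
\end{definition}

Such vectors span a copy of $\ell_\infty^k$ with distortion at most $2$. We always have $2\le\kappa\le n$, and the $\ell_p$ norm has $\kappa=\min\{n,\lfloor2^p\rfloor\}$.

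\begin{theorem}\label{thm:super}
For every $\eps\in(0,1]$, every co-submodular norm $M$ is $(1+\eps)$-approximated by a $p$-supermodular norm with $p=O(\eps^{-1}\log\kappa(M))$. Conversely, if a $p$-supermodular norm $\alpha$-approximates $M$, then $p\ge\log\kappa(M)/\log(2\alpha)$.
\end{theorem}

Thus for constant distortion the exponent is optimal for each individual norm. For comparison, \cite[Theorem 1.4]{KMS24} gives an $O(1)$-approximation of Orlicz norms with $p=O(\log n)$. Weighted Orlicz norms are co-submodular, so Theorem~\ref{thm:super} improves both of these parameters and applies to a much larger class.

\subsection{Applications}\label{sec:apps}

We give one online and one offline application.

\paragraph*{Online Load Balancing} Jobs arrive one at a time, and each reveals its size, possibly infinite, on each of $n$ machines. A job must be assigned to one machine on arrival. The goal is to minimize $M(\Lambda)$, where $\Lambda\in\R^n_+$ is the final load vector.

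For $M=\ell_\infty$ the optimal competitive ratio is $\Theta(\log n)$ \cite{AAF97,ANR95}. An $O(\log n)$ bound holds for Orlicz norms \cite{KMS24} and, by recent work of Chen, Im, and Sirri \cite{CIS26}, for all symmetric norms. The result closest to ours is due to Kesselheim, Molinaro, Patton, and Singla \cite{KMPS26}. They use the minimax theorem to show that an $O(\log n)$-competitive \emph{fractional} algorithm exists when the dual norm satisfies a martingale inequality, which they verify for Lov\'asz extensions and Orlicz norms. We obtain a deterministic integral algorithm for every co-submodular norm, together with a matching lower bound for that same norm.

\begin{theorem}\label{thm:lb}
For every co-submodular norm $M$, online load balancing has a deterministic $O(\log\kappa(M))$-competitive algorithm. Every online algorithm for $M$ has competitive ratio $\Omega(\log\kappa(M))$, even if it is randomized and may split jobs.
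\end{theorem}

In particular, this determines the optimal ratio of every weighted Orlicz norm up to a universal constant. For the gauge of a matroid of rank $k\ge2$, the ratio is $\Theta(\log k)$ regardless of the number of machines (Remark~\ref{rem:rho}).

\paragraph*{Bilinear Maximization} Given a submodular norm $N$ and a co-submodular norm $M$, we wish to compute
\begin{equation}\label{eq:bilinear}
\max_{x\in B_M}N(x)\ =\ \max\big\{\ip xy : x\in B_M,\ y\in B_{N^*}\big\}.
\end{equation}
This is a convex maximization problem. It includes maximizing $\ip xy$ when $x$ and $y$ range over two polymatroids. For two matroids this is matroid intersection, and if $B_M$ is a matroid polytope then submodular maximization gives an $\frac e{e-1}$-approximation \cite{CCPV11}. The polymatroid algorithm of \cite{SY18} needs diminishing returns within each coordinate, and among norms only weighted $\ell_1$ has this property \cite{PRS23}. For two packing polytopes with $m_1$ and $m_2$ constraints, the ratio $O\big(\frac{\log m_1\log m_2}{\log\log m_1\log\log m_2}\big)$ is known \cite{EFG22}, but a polymatroid can have exponentially many facets.

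\begin{theorem}\label{thm:bilinear}
Given value oracles for $N$ and $M^*$, problem \eqref{eq:bilinear} can be approximated within a factor of $2+\eps$ in oracle time polynomial in $n$, $1/\eps$, and the input size. For any constant less than $2$ the problem is NP-hard, even for two polymatroids given by explicit coverage functions.
\end{theorem}

The hardness is a direct consequence of a theorem of Cardinal and Dumeunier \cite{CD08}, who also gave a $2$-approximation when both bodies are the same coverage polymatroid. Our contribution is the algorithm for the general problem.

\subsection{Further Related Work}

Frank's separation theorem \cite{Fra82} places a modular set function above a supermodular function and below a submodular one. Theorem~\ref{thm:sandwich} has the submodular function on the lower side, where a loss is unavoidable. It is closer to weight splitting for matroid intersection \cite{Fra81} (see Remark~\ref{rem:young}), and its proof follows the pattern of the local search analysis of Fisher, Nemhauser, and Wolsey \cite{FNW78}. Polyhedra with submodular support functions were studied in \cite{FMTK04} under the name \emph{polybasic}.

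The closest precedent for Corollary~\ref{cor:char} that we know is due to Montgomery-Smith and Semenov \cite{MS98}. They characterize Orlicz spaces among rearrangement invariant spaces by a dual pair of conditions, $D$-convexity and $D^*$-convexity, on mixtures of distributions. Our conditions are different and assume no symmetry. The proof of Theorem~\ref{thm:super} uses two classical facts: conjugates of submodular functions are supermodular \cite{Top78}, and a Banach lattice without large copies of $\ell_1$ has an equivalent $r$-convex norm for some $r>1$ \cite[Section 1.f]{LT79}. The new step is a renorming that makes the $r$th power of the norm submodular.

\paragraph*{Paper Outline.} Section~\ref{sec:structure} proves an exchange property of co-submodular norms and derives Theorem~\ref{thm:sandwich} and Corollary~\ref{cor:char} from it. Section~\ref{sec:online} proves Theorems~\ref{thm:super} and~\ref{thm:lb}. Section~\ref{sec:offline} turns the proof of the sandwich theorem into the algorithm of Theorem~\ref{thm:bilinear}.

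\section{Co-submodular Norms}\label{sec:structure}

\subsection{Properties and Important Special Cases}

We will repeatedly use the fact that partial minimization preserves submodularity.

\begin{lemma}[Topkis \cite{Top78}]\label{lem:topkis}
Let $\mathcal L\subseteq\R^a_+\times\R^b_+$ be closed under $\vee$ and $\wedge$, and let $F:\mathcal L\to\R\cup\{+\infty\}$ be submodular. If $h(s):=\inf\{F(s,m):(s,m)\in\mathcal L\}$ is finite for all $s\in\R^a_+$, then $h$ is submodular.
\end{lemma}

\begin{proof}
For $(s,m),(s',m')\in\mathcal L$ we have
\[
h(s\vee s')+h(s\wedge s')\le F(s\vee s',m\vee m')+F(s\wedge s',m\wedge m')\le F(s,m)+F(s',m').
\]
Now take the infimum over $m$ and $m'$.
\end{proof}

\begin{observation}\label{obs:examples}
\leavevmode
\begin{enumerate}[noitemsep,topsep=0pt]
\item Let $f$ be a monotone submodular set function with $f(\emptyset)=0$ and positive singletons. The gauge of the polymatroid $P_f:=\{x\ge0:x(S)\le f(S)\text{ for all }S\}$ is co-submodular.
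\item Every weighted Orlicz norm is co-submodular and is $2$-approximated by a submodular norm.
\end{enumerate}
\end{observation}

For the first item, the dual of the gauge is the Lov\'asz extension $y\mapsto\int_0^\infty f(\{i:y_i\ge t\})\,dt$ by Edmonds' greedy algorithm \cite{Edm70}, and this is a submodular norm \cite{PRS23}. The second item is proved in Appendix~\ref{app:orlicz}.

For a submodular norm $N$, define the marginal $\Delta(y\mid z):=N(y\vee z)-N(z)$. Given a base point $z$, let
\begin{equation}\label{eq:phi}
\varphi_i(t):=\Delta(te_i\mid z)\qquad\text{and}\qquad\Phi_z(x):=\sum_i\varphi_i(x_i).
\end{equation}
Since $N$ is convex and monotone, each $\varphi_i$ is convex. It is also finite, nondecreasing, unbounded, and zero at $0$, so it is a Young function.

\begin{lemma}\label{lem:marginal}
Let $N$ be a submodular norm.
\begin{enumerate}[noitemsep,topsep=0pt,label=(\alph*)]
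\item If $z\le z'$, then $\Delta(y\mid z')\le\Delta(y\mid z)$.
\item For all $x$, we have $N(x)\le N(z)+\Phi_z(x)$.
\item For all $u$ and $i$, we have $N(u)\ge N(u\wedge z)+\varphi_i(u_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $y\vee z$ and $z'$ have join $y\vee z'$, and their meet is at least $z$. Hence $N(y\vee z')+N(z)\le N(y\vee z)+N(z')$, which is (a). For (b), raise $z$ to $z\vee x$ one coordinate at a time. By (a), the $i$th step increases the norm by at most $\varphi_i(x_i)$. For (c), note that $u\ge u_ie_i\vee(u\wedge z)$, so $N(u)-N(u\wedge z)\ge\Delta(u_ie_i\mid u\wedge z)\ge\varphi_i(u_i)$ by (a).
\end{proof}

The next lemma is the key property of the dual side. In a matroid, we can insert the elements of one basis into another, each separately, and choose the displaced elements to be distinct. Co-submodular unit balls satisfy a weighted form of this statement.

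\begin{lemma}[Exchange]\label{lem:exchange}
Let $M$ be co-submodular, let $z\in B_M$, and let $q\in\R^n_+$. For $0\le t\le1/M(e_i)$, define the loss from raising coordinate $i$ to $t$ as
\[
L_i(t):=\ip qz-\max\{\ip q{u\wedge z}:u\in B_M,\ u_i\ge t\}.
\]
Then $\sum_iL_i(x_i)\le\ip qz$ for every $x\in B_M$.
\end{lemma}

\begin{proof}
For $s\in\R^n_+$, let
\[
h(s):=\max_{u\in B_M}\big[\ip q{u\wedge z}+\ip su\big].
\]
Then $h(0)=\ip qz$ and $h(s)\ge\ip sx$. We have $\ip q{u\wedge z}=\min_{0\le r\le q}[\ip ru+\ip{q-r}z]$. Applying the minimax theorem and substituting $m=s+r$ gives
\[
h(s)=\min\{M^*(m)+\ip{s+q-m}z:\ s\le m\le s+q\}.
\]
The objective is submodular in $(s,m)$, and the set of feasible pairs is closed under $\vee$ and $\wedge$. So $h$ is submodular by Lemma~\ref{lem:topkis}, and therefore $h(s)-h(0)\le\sum_i[h(s_ie_i)-h(0)]$. It follows that
\begin{equation}\label{eq:exch}
\sum_i\big[h(0)-h(s_ie_i)+s_ix_i\big]\ \le\ h(0)-h(s)+\ip sx\ \le\ \ip qz .
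\end{equation}
Since $B_M$ is compact, the minimax theorem also gives
\begin{align*}
\inf_{\sigma\ge0}\big[h(\sigma e_i)-\sigma x_i\big]
&=\max_{u\in B_M}\inf_{\sigma\ge0}\big[\ip q{u\wedge z}+\sigma(u_i-x_i)\big]\\
&=\max\{\ip q{u\wedge z}:u\in B_M,\ u_i\ge x_i\}.
\end{align*}
Thus the supremum over $s_i\ge0$ of the $i$th summand in \eqref{eq:exch} is $L_i(x_i)$. The $s_i$ can be chosen independently, so the lemma follows.
\end{proof}

\subsection{Approximation by Orlicz Norms}

The Orlicz function that we need is $\Phi_z$, where $z$ is a point at which $N$ comes closest to $M$.

\begin{proof}[Proof of Theorem~\ref{thm:sandwich} (existence)]
After scaling $M$ down if necessary, we may assume that $\max_{B_M}N=1$. Let $z\in B_M$ attain this maximum, and let $\Phi:=\Phi_z$. We show that
\begin{equation}\label{eq:two}
N(x)\le1+\Phi(x)\ \text{ for all }x,\qquad\qquad\Phi(x)\le1\ \text{ for all }x\in B_M.
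\end{equation}
The first inequality gives $N\le2\|\cdot\|_\Phi$, and the second gives $\|\cdot\|_\Phi\le M$.

The first inequality is Lemma~\ref{lem:marginal}(b). For the second, choose $q\in B_{N^*}$ with $\ip qz=N(z)=1$. Fix $x\in B_M$ and $i\in[n]$, and let $u\in B_M$ attain the maximum in the definition of $L_i(x_i)$. By the choice of $z$ and Lemma~\ref{lem:marginal}(c),
\[
1\ \ge\ N(u)\ \ge\ N(u\wedge z)+\varphi_i(u_i)\ \ge\ \ip q{u\wedge z}+\varphi_i(x_i)\ =\ 1-L_i(x_i)+\varphi_i(x_i).
\]
Hence $\varphi_i(x_i)\le L_i(x_i)$. Summing over $i$ and using Lemma~\ref{lem:exchange} gives $\Phi(x)\le1$.
\end{proof}

\begin{remark}\label{rem:young}
Let $\varphi_i^*(s):=\sup_{t\ge0}(st-\varphi_i(t))$ and $\Phi^*(y):=\sum_i\varphi_i^*(y_i)$. The first inequality in \eqref{eq:two} implies that $\Phi^*\le1$ on $B_{N^*}$. So any valid bound on $\ip xy$ over two co-submodular unit balls can be certified, up to a factor of $2$, by applying Young's inequality $x_iy_i\le\varphi_i(x_i)+\varphi_i^*(y_i)$ in each coordinate and then bounding the two sums separately.
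\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Suppose that $\|\cdot\|_\Phi$ $\gamma$-approximates $X$. By Observation~\ref{obs:examples}, we have $\sub(X)\le2\gamma$. The dual of $\|\cdot\|_\Phi$ is submodular and lies between $X^*/\gamma$ and $X^*$, so $\sub(X^*)\le\gamma$.

Conversely, let $\alpha>\sub(X)$ and $\beta>\sub(X^*)$. There are a submodular norm $N$ and a co-submodular norm $M$ with $X/\alpha\le N\le X\le M\le\beta X$. By \eqref{eq:two}, there is $\Phi$ such that $X/\alpha\le1+\Phi$ everywhere and $\Phi(x)\le1$ whenever $X(x)\le1/\beta$. Hence $X/(2\alpha)\le\|\cdot\|_\Phi\le\beta X$. If $X$ is symmetric, both properties of $\Phi$ are preserved when we average it over all permutations of the coordinates.
\end{proof}

\paragraph*{Tightness of approximation} Our lower bounds use the fact that a separable function cannot tell two partitions apart.

\begin{observation}\label{obs:avg}
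If $\mathcal S$ and $\mathcal T$ partition $[n]$ into the same number of nonempty parts, then $\min_{S\in\mathcal S}\|\ones_S\|_\Phi\le\max_{T\in\mathcal T}\|\ones_T\|_\Phi$ for every weighted Orlicz norm.
\end{observation}

\begin{proof}
Let $\lambda$ be the right-hand side. Then $\sum_{S}\Phi(\ones_S/\lambda)=\sum_T\Phi(\ones_T/\lambda)\le|\mathcal T|=|\mathcal S|$, so some $S$ has $\Phi(\ones_S/\lambda)\le1$.
\end{proof}

\begin{lemma}\label{lem:product}
For all positive integers $a,b$, there is a norm $X$ with $\sub(X)\le b$, $\sub(X^*)\le a$, and $\orl(X)\ge ab$.
\end{lemma}

\begin{proof}
Let $X(x):=\max_{j\in[b]}\sum_{k\in[ab]}\max_{l\in[a]}x_{jkl}$. Replacing the outer maximum by a sum changes $X$ by a factor of at most $b$, and gives a sum of block maxima, which is submodular. Replacing the inner maximum by a sum changes $X$ by a factor of at most $a$, and gives a largest block sum, which is co-submodular. Finally, partitioning the coordinates by $(j,l)$ gives $ab$ parts of norm $ab$, while partitioning them by $k$ gives $ab$ parts of norm $1$. Now apply Observation~\ref{obs:avg}.
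\end{proof}

To show that the constant in Theorem~\ref{thm:sandwich} is optimal, we construct one polymatroid that contains the rows of a grid and another that contains its columns, such that no pair of their points is well aligned.

\begin{proof}[Proof of Theorem~\ref{thm:sandwich} (optimality)]
Let $m$ be a large integer, let $D:=m^2$, and identify the coordinates with the cells of a $D\times D$ grid. Sample a set $R$ of cells as follows. Choose a uniformly random set $U$ of $m$ columns. Then, independently in each row, choose one uniformly random cell from the columns in $U$. Let $f(S):=\Pr[R\cap S\ne\emptyset]$. This is a coverage function, so it is monotone and submodular. Let $g$ be the same function with rows and columns interchanged.

If $S$ lies within one row, then $f(S)=|S|/D$. So $\ones_{\mathrm{row}}/D\in P_f$ for every row, and $g(\mathrm{column})=1$ for every column. On the other hand, $f(\mathrm{column})\le m/D=1/m$, and likewise $g(\mathrm{row})\le1/m$. We prove the following estimate in Appendix~\ref{app:grid}.

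\begin{claim}\label{clm:grid}
If every row contains at most $\eta D$ cells of $S$, and $a:=|S|/D$, then $f(S)\le1-e^{-a}+(\eta+1/m)a$.
\end{claim}

Let $v:=\max\{\ip xy:x\in P_f,\ y\in P_g\}$ and $\delta:=m^{-1/4}$. We show that
\begin{equation}\label{eq:v}
Dv\le\tfrac12+8\delta .
\end{equation}
Fix $x\in P_f$ and $y\in P_g$. Each has entries at most $1/D$ and total mass at most $1$. Let $T$ be the set of cells $c$ with $x_c,y_c\ge\delta/D$. Then $|T|\le D/\delta$, and the cells outside $T$ contribute at most $2\delta/D$ to $\ip xy$.

Call a row or column \emph{heavy} if it contains more than $\delta^2D$ cells of $T$. There are at most $\delta^{-3}$ heavy rows and at most $\delta^{-3}$ heavy columns. A column has $x$-mass at most $1/m$, and a row has $y$-mass at most $1/m$. So the heavy rows and columns together contribute at most $2\delta^{-3}/(mD)=2\delta/D$.

Let $T'$ be the set of cells of $T$ that lie in no heavy row or column. By Claim~\ref{clm:grid}, every $S\subseteq T'$ has $x(S)\le1-e^{-|S|/D}+2\delta$. Taking $S=\{c\in T':x_c>\sigma/D\}$ for $\sigma\in(0,1]$ gives
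\[
\sum_{c\in T'}(x_c-\sigma/D)^+\ \le\ \max_{a\ge0}\,(1-e^{-a}-\sigma a)+2\delta\ =\ 1-\sigma+\sigma\ln\sigma+2\delta .
\]
Since $Dx_c^2=2\int_0^1(x_c-\sigma/D)^+d\sigma$, integration yields $D\sum_{c\in T'}x_c^2\le\frac12+4\delta$. The same bound holds for $y$. By the Cauchy--Schwarz inequality, $T'$ contributes at most $(\frac12+4\delta)/D$ to $\ip xy$, which proves \eqref{eq:v}.

Now let $M$ be the gauge of $P_f$, and let $N$ be the Lov\'asz extension of $g/v$. Then $N\le M$ by the definition of $v$. Suppose that $\|\cdot\|_\Phi\le M$. Every row has $\|\ones_{\mathrm{row}}\|_\Phi\le D$, so by Observation~\ref{obs:avg} some column $C$ has $\|\ones_C\|_\Phi\le D$. Since $N(\ones_C)=1/v$, we get $\|\ones_C\|_\Phi\le(\frac12+8\delta)N(\ones_C)$. Finally, let $m\to\infty$.
\end{proof}

\subsection{Beyond Co-submodular Norms}

The same function $\Phi_z$ shows how much the classes of \cite{PRS23} and \cite{KMS24} overlap.

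\begin{lemma}\label{lem:overlap}
Let $N$ be submodular and let $M$ be $p$-supermodular, with $N\le M$. Then there is a weighted Orlicz norm with $\frac12N\le\|\cdot\|_\Phi\le\frac p{\ln(p+1)}M$. The loss $\Theta(p/\log p)$ is optimal as $p\to\infty$.
\end{lemma}

\begin{proof}
Scale $M$ down so that $N\le M$ and $N(z)=M(z)=1$ for some $z$, and let $\Phi:=\Phi_z$. The lower bound follows from Lemma~\ref{lem:marginal}(b) as before. Using $\xi-1\le(\xi^p-1)/p$ and then $p$-supermodularity, we get
\[
\Phi(x)\ \le\ \frac1p\sum_i\big[M(z\vee x_ie_i)^p-1\big]\ \le\ \frac{M(z\vee x)^p-1}p\ \le\ \frac{e^{pM(x)}-1}p .
\]
This is at most $1$ when $M(x)\le\ln(p+1)/p$, which gives the upper bound.

For optimality, take the norm $X$ from Lemma~\ref{lem:product} with $b=1$ and the largest $a$ such that $a\log_2a\le p$. It is submodular, and $\orl(X)\ge a=\Omega(p/\log p)$. It is also the maximum of $a^a$ nonnegative linear forms. The $\ell_p$ norm of these forms is $p$-supermodular and $2$-approximates $X$.
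\end{proof}

Combining this lemma with Theorem~\ref{thm:super} would give Theorem~\ref{thm:sandwich} only with a loss that grows with $\kappa$. The exchange property is what removes this loss.

\section{Online Load Balancing with Co-submodular Norms}\label{sec:online}

We first prove Theorem~\ref{thm:super}, and then deduce Theorem~\ref{thm:lb}.

\subsection{Supermodular Approximation}

Duality turns submodularity of a power of the norm into $p$-supermodularity.

\begin{lemma}\label{lem:conj}
Let $r,p>1$ with $1/r+1/p=1$. If $\widetilde N$ is a norm and $\widetilde N^r$ is submodular, then $\widetilde N^*$ is $p$-supermodular.
\end{lemma}

\begin{proof}
Let $F:=(\widetilde N^*)^p/p$. Then $-F(x)=\min_{y\ge0}[\widetilde N(y)^r/r-\ip xy]$, and the expression being minimized is submodular in $(x,y)$. So $-F$ is submodular by Lemma~\ref{lem:topkis}. Thus, for $t\ge0$, the increment $F(u+te_i)-F(u)$ is nondecreasing in $u_j$ for $j\ne i$. It is also nondecreasing in $u_i$, because $F$ is convex. Adding the coordinates of $w$ one at a time shows that $F(u+w)-F(u)$ is nondecreasing in $u$.
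\end{proof}

\paragraph*{Proof outline for Theorem~\ref{thm:super}} Let $N:=M^*$. We need a convex submodular function that is homogeneous of degree $r=1+\theta$ and is close to $N^r$, with $\theta$ as large as possible. For any fixed $w$, the function $\int_0^\infty\Delta(y\mid sw)\,d(s^\theta)$ has the required convexity, submodularity, and homogeneity. For it to be close to $N^r$, the marginal of every unit vector over $sw$ must decay faster than $s^{-\theta}$. We construct a single vector $w$ for which the decay is $s^{-\Omega(1/\log\kappa)}$.

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Let $N:=M^*$ and $K:=2\kappa(M)\ge4$. Marginals are taken with respect to $N$. The first claim is a standard argument in Banach lattice theory.

\begin{claim}\label{clm:join}
For every integer $\ell\ge0$, the join of any $K^\ell$ vectors of $B_N$ has $N$-norm at most $(3K/4)^\ell$.
\end{claim}

\begin{proof}
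By homogeneity and induction, it suffices to treat $\ell=1$. Write $y_1\vee\dots\vee y_K=\sum_jy_j'$, where the vectors $y'_j\le y_j$ have disjoint supports. If the claim fails, then $\sum_j\ip x{y_j'}>3K/4$ for some $x\in B_M$. Each term is at most $1$, so more than $K/2=\kappa$ terms are at least $1/2$. For each such $j$, the restriction $x^{(j)}$ of $x$ to the support of $y_j'$ has $M(x^{(j)})\ge1/2$. The unit vectors $x^{(j)}/M(x^{(j)})$ have disjoint supports, and their sum is at most $2x$. This contradicts the definition of $\kappa$.
\end{proof}

\begin{claim}\label{clm:prior}
There is $w\in B_N$ such that $\Delta(y\mid sw)\le(3/4)^\ell$ for all $y\in B_N$, all integers $\ell\ge0$, and all $s\ge4K^\ell$.
\end{claim}

\begin{proof}
Let $w_0:=0$. Given $w_t$, let $\delta_t:=\max_{y\in B_N}\Delta(y\mid w_t)$, and let $w_{t+1}$ be the join of $w_t$ with a maximizer. By Lemma~\ref{lem:marginal}(a), the sequence $\delta_t$ is nonincreasing, so $t\delta_t\le\delta_0+\dots+\delta_{t-1}=N(w_t)$. For $t=K^\ell$, Claim~\ref{clm:join} gives $N(w_t)\le(3K/4)^\ell$, and hence $\delta_t\le(3/4)^\ell$. Define
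\[
w:=\frac14\sum_{\ell\ge0}K^{-\ell}\,w_{K^\ell}.
\]
Then $N(w)\le\frac14\sum_\ell(3/4)^\ell=1$. If $s\ge4K^\ell$, then $sw\ge w_{K^\ell}$, and the claim follows from Lemma~\ref{lem:marginal}(a).
\end{proof}

Let $b:=1+\eps/12$, and define $\theta>0$ by $K^\theta=b$. Since $K\ge4$, we have $4^\theta\le b$ and $1+\theta\le b$. Let $r:=1+\theta$ and
\[
G(y):=\theta\int_0^\infty s^{\theta-1}\,\Delta(y\mid sw)\,ds .
\]
For fixed $s$, the map $y\mapsto N(y\vee sw)$ is monotone, convex, and submodular, so $G$ has these properties as well. For $c>0$ we have $\Delta(cy\mid sw)=c\,\Delta(y\mid(s/c)w)$, and a change of variables gives $G(cy)=c^rG(y)$.

Suppose that $N(y)=1$. Then $(1-s)^+\le\Delta(y\mid sw)\le1$, so
\[
G(y)\ \ge\ \theta\int_0^1s^{\theta-1}(1-s)\,ds\ =\ \frac1{1+\theta}\ \ge\ \frac1b .
\]
For an upper bound, split the integral at the points $4K^\ell$ and apply Claim~\ref{clm:prior}:
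\[
G(y)\ \le\ 4^\theta+\sum_{\ell\ge0}\Big(\frac34\Big)^\ell4^\theta\big(b^{\ell+1}-b^\ell\big)\ =\ \frac{4^\theta b}{4-3b}\ \le\ \frac{b^2}{4-3b}.
\]
The ratio between the two bounds is $b^3/(1-\eps/4)\le e^{\eps/4+\eps/3}\le1+\eps$.

The function $\widetilde N:=G^{1/r}$ is therefore finite and positive away from $0$. It is monotone and homogeneous, and its sublevel sets are convex, so it is a norm. By the two bounds, a scalar multiple of $\widetilde N^*$ is a $(1+\eps)$-approximation of $M$. By Lemma~\ref{lem:conj}, this norm is $p$-supermodular with
\[
p=1+\frac1\theta=1+\frac{\ln(2\kappa)}{\ln(1+\eps/12)}=O(\eps^{-1}\log\kappa).
\]

For the converse, let $M'$ be a $p$-supermodular $\alpha$-approximation of $M$, and let $u_1,\dots,u_\kappa$ be as in the definition of $\kappa$. The function $(M')^p$ is superadditive, so $\kappa\le\sum_jM'(u_j)^p\le M'(\sum_ju_j)^p\le(2\alpha)^p$.
\end{proof}

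\begin{remark}\label{rem:rho}
We do not claim that $w$ can be found efficiently. An explicit approximation is available in terms of the parameter $\rho:=N(\ones)/\min_iN(e_i)$ of \cite{PRS23}, where $N=M^*$. Scale so that $\min_iN(e_i)=1$, and let $\widetilde N(y):=N(y_1^r,\dots,y_n^r)^{1/r}$. Then $\widetilde N^r$ is convex and submodular. Vectors in $B_N$ have entries at most $1$, so $\widetilde N\le N$, and H\"older's inequality gives $N\le\rho^{1/p}\widetilde N$. Hence $\widetilde N^*$ is a $p$-supermodular $\rho^{1/p}$-approximation of $M$.

We always have $\kappa\le2\rho$. To see this, choose $y_j\in B_N$ supported inside the support of $u_j$, with $\ip{u_j}{y_j}=1$. Then $\sum_jy_j\le\ones$, so $\kappa=\ip{\sum_ju_j}{\sum_jy_j}\le2\rho$. For the gauge of a loopless matroid of rank $k$, we have $\rho=k$, and any basis shows that $\kappa\ge k$. In general $\kappa$ can be far smaller than $\rho$: the $\ell_2$ norm has $\kappa\le4$ and $\rho=\sqrt n$.
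\end{remark}

\subsection{Upper and Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For a $p$-supermodular norm, assigning each job so that the norm increases as little as possible is $O(p)$-competitive \cite[Theorem 1.2]{KMS24}. We run this rule on the $2$-approximation of $M$ given by Theorem~\ref{thm:super}. This proves the upper bound.

For the lower bound, we embed the construction of Azar, Naor, and Rom \cite{ANR95}. Let $u_1,\dots,u_\kappa$ be as in the definition of $\kappa$. Choose $y_j\in B_{M^*}$ supported inside the support of $u_j$, with $\ip{u_j}{y_j}=1$, and call the support of $y_j$ \emph{group $j$}. Initially all groups are alive. There are $\kappa$ phases, each consisting of $m$ identical jobs. A job has size $1/(my_{j,i})$ on machine $i$ of an alive group $j$, and infinite size on all other machines. After each phase, a uniformly random alive group dies.

Offline, we assign the jobs of each phase to the group $j$ that dies after it. Since $\sum_iy_{j,i}u_{j,i}=1$, we can do this with at most $\lceil my_{j,i}u_{j,i}\rceil$ jobs on machine $i$, for a load of at most $u_{j,i}+1/(my_{j,i})$. The optimum is therefore at most $M(\sum_ju_j)+o(1)\le2+o(1)$ as $m\to\infty$.

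Online, each phase increases $\sum_{j\text{ alive}}\ip{y_j}\Lambda$ by exactly $1$, whether or not jobs are split. Let $J$ be the last group to die, and consider the phase with $k$ alive groups. Conditioned on everything up to the algorithm's last decision in this phase, $J$ is uniform among these $k$ groups. So the phase adds $1/k$ to $\E\ip{y_J}\Lambda$. Hence $\E\,M(\Lambda)\ge\E\ip{y_J}\Lambda=\sum_{k=1}^\kappa1/k\ge\ln\kappa$.
\end{proof}

Other results for $p$-supermodular norms transfer in the same way. For example, stochastic probing with a $p$-supermodular objective has adaptivity gap $O(p)$ \cite[Theorem 1.10]{KMS24}, so the gap is $O(\log\kappa)$ for every co-submodular norm.

\section{Bilinear Maximization over Co-submodular Balls}\label{sec:offline}

The proof of Theorem~\ref{thm:sandwich} compares $z$ only with the points obtained by raising one coordinate and repairing feasibility as cheaply as possible. So a local optimum for these moves is enough.

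Rescaling coordinates preserves both classes of norms. We may thus assume that $M(e_i)=1$ for all $i$, and that $\max_iN(e_i)=1$. Then $B_M\subseteq[0,1]^n$, and the optimum of \eqref{eq:bilinear} lies in $[1,n]$. Let $\eta:=1/\lceil4n/\eps\rceil$ and $\Gamma:=\{0,\eta,2\eta,\dots,1-\eta\}$.

\begin{algorithm}[ht]
\caption{Local Search by Exchanges}\label{alg:local}
Set $z\leftarrow e_i$ for some $i$ with $N(e_i)=1$\;
\Repeat{$z$ is unchanged}{
Find $q\in B_{N^*}$ with $\ip qz\ge N(z)-\eta$\;
For each $i\in[n]$ and $t\in\Gamma$, find $u\in B_M$ with $u_i\ge t$ that maximizes $\ip q{u\wedge z}$ up to an additive error of $\eta$\;
If one of these vectors has $N(u)\ge N(z)+\eta$, set $z\leftarrow u$\;
}
Return $z$ and $q$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:bilinear}]
Algorithm~\ref{alg:local} changes $z$ at most $n/\eta$ times. Each search step maximizes a concave Lipschitz function over a convex body, up to an additive error. The body $\{u\in B_M:u_i\ge t\}$ lies in the unit cube and contains a translate of $\eta$ times the standard simplex. The same holds for $B_{N^*}$ after we divide coordinate $j$ by $N(e_j)$. The value oracles test membership in the polar bodies $B_{M^*}$ and $B_N$. So each step takes oracle-polynomial time by the equivalence of weak membership and weak optimization for centered convex bodies \cite[Chapter 4]{GLS88}. An almost feasible output is made feasible by moving it slightly toward the center of the inscribed simplex.

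Consider the final $z$ and $q$. Define $\varphi_i$ by \eqref{eq:phi}, and $L_i$ as in Lemma~\ref{lem:exchange}. By Lemma~\ref{lem:marginal}(c), the vector $u$ found for $(i,t)$ satisfies
\[
N(z)+\eta\ \ge\ N(u)\ \ge\ \ip q{u\wedge z}+\varphi_i(t)\ \ge\ N(z)-2\eta-L_i(t)+\varphi_i(t).
\]
Hence $\varphi_i(t)\le L_i(t)+3\eta$ for all $t\in\Gamma$. Given $x\in B_M$, round it down to $x'\in\Gamma^n$, changing each coordinate by at most $\eta$. By Lemmas~\ref{lem:marginal}(b) and~\ref{lem:exchange},
\[
N(x)\ \le\ N(x')+n\eta\ \le\ N(z)+\Phi_z(x')+n\eta\ \le\ N(z)+\ip qz+4n\eta\ \le\ (2+\eps)N(z),
\]
where the last step uses $N(z)\ge1$. Since $\ip qz\ge(1-\eta)N(z)$, the pair $(z,q)$ is a $(2+O(\eps))$-approximate solution of the bilinear form of \eqref{eq:bilinear}.

For hardness, let $S_1,\dots,S_n$ be sets that cover a universe $V$. Assign each element of $V$ to a set containing it, and let $c_i$ be the number of elements assigned to $S_i$. It is NP-hard to approximate the maximum of $\sum_ic_i^2$ within any constant less than $2$ \cite[Theorem 3 with $p=1$]{CD08}. Let $N(y):=\sum_{e\in V}\max_{i:e\in S_i}y_i$ be the Lov\'asz extension of the coverage function, and let $M:=N^*$. The polymatroid $B_M$ is the downward closure of the convex hull of the vectors $c$. By the Cauchy--Schwarz inequality and convexity, the value of \eqref{eq:bilinear} is $\max_{x\in B_M}\|x\|_2^2=\max_c\sum_ic_i^2$. Moreover, given $x,y\in B_M$ with $\|y\|_2\ge\|x\|_2$, the assignment that maximizes $\ip cy$ can be found greedily and has $\|c\|_2^2\ge\|y\|_2^2\ge\ip xy$.
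\end{proof}

\section{Conclusion}

We have shown that submodular norms and their duals overlap, up to constant factors, exactly in the weighted Orlicz norms. The duals are approximately $p$-supermodular, with an exponent fixed by the largest copy of $\ell_\infty$ that they contain. These facts give tight bounds for online load balancing and bilinear maximization. We leave three questions open.

(i) \emph{Exact Duality.} Which norms are both submodular and co-submodular with no approximation? Our results identify them only up to a factor of $2$.

(ii) \emph{Efficient Renorming.} Can the ratio $O(\log\kappa)$ in Theorem~\ref{thm:lb} be achieved with polynomially many value queries? The explicit norm in Remark~\ref{rem:rho} gives $O(1+\log\rho)$.

(iii) \emph{Adaptivity Gaps.} The $O(\log\kappa)$ bound for stochastic probing is not tight for $\ell_\infty$, whose gap is at most $2$ \cite{PRS23}. Is the gap of a co-submodular norm $M$ determined by $\orl(M)$?

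\appendix

\section{Omitted Proofs from Section~\ref{sec:structure}}

\subsection{Properties of Weighted Orlicz Norms}\label{app:orlicz}

\begin{proof}[Proof of Observation~\ref{obs:examples}, second item]
Consider the \emph{Amemiya norm} $A_\Phi(x):=\inf_{\lambda>0}\lambda(1+\Phi(x/\lambda))$. We recall two classical facts \cite{Mus83}. First,
\[
\|x\|_\Phi\le A_\Phi(x)\le2\|x\|_\Phi .
\]
The upper bound comes from taking $\lambda=\|x\|_\Phi$. The lower bound holds because $c:=1+\Phi(x/\lambda)$ satisfies $\Phi(x/(c\lambda))\le1$ by convexity whenever $c$ is finite. Second, Lagrangian duality for $\max\{\ip xy:\Phi(x)\le1\}$ shows that the dual of $\|\cdot\|_\Phi$ is $A_{\Phi^*}$. The conjugates $\varphi_i^*$ are again Young functions, so it remains to show that every Amemiya norm is submodular.

By Lemma~\ref{lem:topkis}, it suffices to show that $(t,\lambda)\mapsto\lambda\varphi(t/\lambda)$ is submodular for every Young function $\varphi$. That is, for $0\le t\le t'$ and $0<\lambda\le\lambda'$, we need
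\[
\lambda\varphi(t/\lambda)+\lambda'\varphi(t'/\lambda')\ \le\ \lambda\varphi(t'/\lambda)+\lambda'\varphi(t/\lambda').
\]
We may assume that the right-hand side is finite. Both arguments on the left lie in the interval $[t/\lambda',t'/\lambda]$, where $\varphi$ is at most its chord. Replacing $\varphi$ by this chord can only increase the left-hand side, and it leaves the right-hand side unchanged. For an affine function the two sides are equal.
\end{proof}

\subsection{The Grid Coverage Function}\label{app:grid}

\begin{proof}[Proof of Claim~\ref{clm:grid}]
Let $s_j\le\eta D$ be the number of cells of $S$ in row $j$. Let $h_j$ be the number of these cells in the columns of $U$, divided by $m$. Then $\E h_j=s_j/D$, and
\[
\E h_j^2\ =\ \frac1{m^2}\Big(s_j\frac mD+s_j(s_j-1)\frac{m(m-1)}{D(D-1)}\Big)\ \le\ \Big(\frac1m+\eta\Big)\frac{s_j}D .
\]
Given $U$, the set $R$ misses $S$ with probability $\prod_j(1-h_j)$. For $h\in[0,1]$, both $1-h$ and $e^{-h}$ lie in $[0,1]$, and they differ by at most $h^2$. Hence $\prod_j(1-h_j)\ge e^{-\sum_jh_j}-\sum_jh_j^2$. Taking expectations and applying Jensen's inequality gives $1-f(S)\ge e^{-a}-(\eta+1/m)a$.
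\end{proof}

\end{document}
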